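\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\nrm}{\|}{\|}
\DeclarePairedDelimiter{\inpr}{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\xstar}{x_\star}
\newcommand{\xtil}{\widetilde{x}_\star}
\newcommand{\fcirc}{f^\circ}
\newcommand{\ftil}{\widetilde{f}^\circ}
\newcommand{\Csc}{c_{\mathsf{sc}}}
\newcommand{\eps}{\varepsilon}

\title{Fast Rates on Curved Feasible Sets \\ by Expanding Two Squares}
\author{Claude}
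\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsuchiya and Ito showed that stochastic online convex optimization admits $O(\rho\log T)$ regret when the feasible set is enclosed by a sphere of radius $\rho$ facing the optimal decision. Their proof is a short deduction from a regret inequality of universal online learning, which they quote. In this work, we give an elementary proof of the whole result, including that inequality. Earlier constructions aggregate $O(\log T)$ experts or optimize over a lifted cone. Ours takes one projected step from the average of the past decisions. Its analysis consists of expanding two squares, summing by parts, and applying the Cauchy--Schwarz inequality, and it quotes no regret bound. The same algorithm has $O(\rho\log T+\sqrt{C\rho\log T})$ regret under corruption level $C$ and $O(\sqrt{T})$ regret in adversarial environments. All constants are explicit and independent of the dimension.
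\end{abstract}

\section{Introduction}\label{sec:intro}
The subject of this paper is online convex optimization (OCO) over curved feasible sets. In each of $T$ rounds, a learner picks a point $x_t$ in a convex body $K\subseteq\R^d$. It pays $f_t(x_t)$ for a convex function $f_t$ chosen by the environment and sees $g_t=\nabla f_t(x_t)$. Its performance is measured by the regret $\Reg_T=\E[\sumT(f_t(x_t)-f_t(\xstar))]$, where $\xstar$ minimizes $\E[\sumT f_t(x)]$ over $K$.

For Lipschitz losses, online gradient descent (OGD) has regret $O(\sqrt T)$~\cite{zinkevich}. Logarithmic regret is possible when the losses are curved~\cite{hazan}, and also for suitably biased linear losses when $K$ is strongly convex~\cite{huang,anderson}. Tsuchiya and Ito~\cite{ti} obtained logarithmic regret for general stochastic convex losses under a curvature condition on $K$ at the single point $\xstar$. Their main theorem concerns algorithms that satisfy
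\begin{equation}\label{eq:uol}
  \sumT\inpr{g_t,x_t-\xstar}\le A\sqrt{V(\xstar)}+B,
  \qquad\text{where}\quad V(u)=\sumT\nrm{x_t-u}^2,
\end{equation}
with $A=O(\sqrt{\log T})$ and $B=O(\log T)$, and that also have regret $O(\sqrt T)$ in the worst case.

The passage from \eqref{eq:uol} to logarithmic regret takes a few lines. The difficulty lies in showing that such an algorithm exists, and this is quoted in~\cite[Lemma 7]{ti} from the literature on universal online learning. That literature offers two approaches. The first, taken by MetaGrad~\cite{metagrad} and Maler~\cite{maler}, runs an expert for each learning rate in a grid and aggregates the experts by tilted exponential weights. The second, due to Asgari~\cite{asgari} and to Yang, Schliserman, Zhao, Koren, and Zhang~\cite{yang}, learns the decision and the learning rate jointly on a cone in $\R^{d+1}$. It is the simplest route to \eqref{eq:uol} that we know of; see~\cite[Lemma 5]{yang}. However, \eqref{eq:uol} alone gives only $O(\sqrt{T\log T})$ in the worst case, and removing the logarithm takes a further mechanism in each construction (Table~\ref{tab:compare}).

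\begin{table}[t]
\caption{Constructions that adapt to curvature and keep an $O(\sqrt T)$ worst-case bound. Components that serve only exp-concave losses are omitted. FTRL stands for follow-the-regularized-leader.}
\label{tab:compare}
\centering\footnotesize
\medskip
\begin{tabular}{lp{5.2cm}p{5.2cm}}
\toprule
Reference & Adaptation to curvature & Mechanism for $O(\sqrt T)$\\
\midrule
Maler~\cite{maler} & $O(\log T)$ experts and a master algorithm & an additional expert\\
Asgari~\cite{asgari} & quadratic leader on a lifted domain & combination with a separate OGD iterate\\
Yang et al.~\cite{yang} & FTRL on a lifted cone with a matrix regularizer & a second regularizer, an entropy-penalized weight, and a doubling loop\\
\textbf{This work} & one projected step in $K$ with two scalar weights & a fixed sequence added to the two weights\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions of this paper}
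We prove the following from first principles.

\begin{theorem}[informal version of Lemma~\ref{lem:main} and Theorems~\ref{thm:main} and~\ref{thm:corrupt}]
Suppose that $K$ is enclosed by a sphere of radius $\rho$ facing the minimizer of the mean loss, and that the mean gradient there is nonzero. Then every algorithm satisfying \eqref{eq:uol} with $A=O(\sqrt{\log T})$ and $B=O(\log T)$ has regret $O(\rho\log T)$ in stochastic environments and $O(\rho\log T+\sqrt{C\rho\log T})$ under corruption level $C$. Algorithm~\ref{alg} is such an algorithm, and its regret is $O(\sqrt T)$ in every environment.
\end{theorem}

This recovers Theorems 1, 10, and 13 of~\cite{ti} with the same dependence on every parameter. The deduction from \eqref{eq:uol} is the self-bounding argument of Tsuchiya and Ito, and we claim no novelty for it. Our simplification concerns the part that carries the difficulty. The proof of Lemma~\ref{lem:main} uses no experts, no optimization over a cone, no matrices, and no regret lemma for OGD or FTRL. Both \eqref{eq:uol} and the $O(\sqrt T)$ bound are read off from one telescoping inequality.

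The construction borrows three ideas. Centering the decisions at their running average and summing by parts goes back to Cutkosky and Orabona~\cite[Section 6]{co}, whose reduction loses a logarithmic factor. The gradient correction that handles the constraint is from Cutkosky~\cite{cutkosky}. Choosing the decision so that the cross term of a square is nonpositive is Blackwell's argument~\cite{blackwell}, which also underlies~\cite{asgari,yang}. Remark~\ref{rem:lift} explains where we depart from the lifted approach, and Appendix~\ref{app:related} gives further references.

\section{Preliminaries}
We write $\nrm{\cdot}$ for the Euclidean norm and $\mathbb{B}(z,r)$ for the closed ball with center $z$ and radius $r$. Throughout, $T\ge2$ and $L=\log_2(1+T)$. A sum over $t<n$ starts at $t=1$.

\subsection{Assumptions on loss functions}
The set $K$ is compact and convex with diameter $D>0$. The losses are convex and differentiable, with gradients of norm at most $G$ on $K$. We use the three environments of~\cite{ti}. In an \emph{adversarial} environment, $f_t$ may depend on $x_t$ and on the past. In a \emph{stochastic} environment, $f_t$ is drawn from a fixed distribution with mean $\fcirc$, independently of $x_t$ and the past. In a \emph{corrupted stochastic} environment, a convex function $\widetilde f_t$ with mean $\ftil$ is drawn in this way and then replaced by $f_t$, subject to $\E[\sumT\sup_{x\in K}|f_t(x)-\widetilde f_t(x)|]\le C$. In all three, convexity gives
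\begin{equation}\label{eq:lin}
  \Reg_T\le\E\Bigl[\sumT\inpr{g_t,x_t-\xstar}\Bigr].
\end{equation}

\subsection{Curvature of feasible sets}
The following restates~\cite[Definition 5]{ti}, with the center of the sphere written out.

\begin{definition}[sphere-enclosed sets]
Let $u\in K$ and $\nabla f(u)\ne0$. The set $K$ is \emph{$(\rho,u,f)$-sphere-enclosed} if $K\subseteq\mathbb{B}(z,\rho)$ for $z=u+\rho\nabla f(u)/\nrm{\nabla f(u)}$.
\end{definition}

For such a set, expanding $\nrm{x-z}^2\le\nrm{u-z}^2$ gives $\nrm{x-u}^2\le2\inpr{z-u,x-u}$ for $x\in K$. If $f$ is convex, it follows that
\begin{equation}\label{eq:growth}
  \frac{\nrm{\nabla f(u)}}{2\rho}\,\nrm{x-u}^2
  \le\inpr{\nabla f(u),x-u}\le f(x)-f(u)
  \qquad\text{for all }x\in K.
\end{equation}

\subsection{Universal online learning}
We say that an algorithm satisfies \eqref{eq:uol} if that inequality holds on every run, with deterministic $A,B\ge0$. The hypothesis in~\cite[Eq.~(1)]{ti} bounds the left side of \eqref{eq:uol} by a minimum of three terms. The first term is \eqref{eq:uol} with
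\begin{equation}\label{eq:AB}
  A=O\bigl(\Csc\sqrt{\log T}\bigr),\qquad B=O(\Csc'\log T),
\end{equation}
where $\Csc$ and $\Csc'$ depend on the algorithm. For Maler, $\Csc=G$ and $\Csc'=GD$. The second term is designed for exp-concave losses and plays no role in the main theorem. The third is the worst-case bound, which is $O(GD\sqrt T)$ for Maler and gives the adversarial guarantee directly through \eqref{eq:lin}.

\section{Universal online learning by expanding two squares}\label{sec:alg}
In this section, we construct an algorithm that attains the first and third terms. Dividing points by $D$ and gradients by $G$, we describe it for $D=G=1$.

Let $c_t$ be the running average of the decisions, and split $x_t-u$ as $(x_t-c_t)+(c_t-u)$. A scalar $a_t$ controls the regret due to the first part, and a gradient sum $S_t$ controls the regret due to the second. Algorithm~\ref{alg} keeps the weighted sum of their squares small.

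\begin{algorithm}[ht]
\caption{A projected step from the running average ($D=G=1$)}\label{alg}
\DontPrintSemicolon
Choose $c_1\in K$, and set $S_0=0$, $a_0=0$, $m_1=1$.\;
\For{$t=1,\dots,T$}{
  Set $\alpha_t=1/t+\eps_t$ and $\beta_t=1/m_t+\eps_t$, where $\eps_t=L/\sqrt{tT}$.\;
  Play $x_t\in\argmin_{x\in K}\bigl\{\alpha_t\inpr{S_{t-1},x}+\tfrac12\beta_ta_{t-1}\nrm{x-c_t}^2\bigr\}$ and observe $g_t$.\;
  Set $y_t=x_t-c_t$ and $p_t=\alpha_tS_{t-1}+\beta_ta_{t-1}y_t$.\;
  Let $h_t$ be the Euclidean projection of $g_t$ onto $\{h:\inpr{h,p_t}\le0\}$.\;
  Set $S_t=S_{t-1}+h_t$ and $a_t=\max\{0,\,a_{t-1}+\inpr{h_t,y_t}\}$.\;
  Set $c_{t+1}=c_t+y_t/(t+1)$ and $m_{t+1}=m_t+\nrm{y_t}^2$.\;
}
\end{algorithm}

If $a_{t-1}>0$, then $x_t$ is the Euclidean projection of $c_t-\frac{\alpha_t}{\beta_ta_{t-1}}S_{t-1}$ onto $K$. Thus the step is short when leaving the average has been costly. If $a_{t-1}=0$, then $x_t$ minimizes a linear function over $K$, with ties broken by any fixed measurable rule. The rest of a round takes $O(d)$ arithmetic operations.

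\begin{lemma}\label{lem:main}
For every sequence of gradients with $\nrm{g_t}\le G$ and every $u\in K$, Algorithm~\ref{alg} satisfies
\[
  \sumT\inpr{g_t,x_t-u}\le\min\Bigl\{5G\sqrt{(D^2+V(u))\,L},\ \ 15\,GD\sqrt T\Bigr\}.
\]
\end{lemma}

In particular, \eqref{eq:uol} holds with $A=5G\sqrt L$ and $B=5GD\sqrt L$, and \eqref{eq:lin} gives $\Reg_T\le15GD\sqrt T$ in adversarial environments.

\begin{proof}
By scaling, assume $D=G=1$. Since $c_{t+1}$ is a convex combination of $c_t$ and $x_t$, every $c_t$ lies in $K$, and so $\nrm{y_t}\le1$. The vector $p_t$ is the gradient at $x_t$ of the function that $x_t$ minimizes, so $\inpr{p_t,x_t-u}\le0$. Moreover, $h_t$ is the projection of $g_t$ onto a closed convex set containing $0$, and $g_t-h_t$ is a nonnegative multiple of $p_t$. Hence
\begin{equation}\label{eq:h}
  \nrm{h_t}\le1,\qquad \inpr{h_t,p_t}\le0,\qquad \inpr{g_t,x_t-u}\le\inpr{h_t,x_t-u}.
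\end{equation}

\emph{The two squares.}
Expand $\nrm{S_t}^2=\nrm{S_{t-1}+h_t}^2$ and $a_t^2\le(a_{t-1}+\inpr{h_t,y_t})^2$. With weights $\alpha_t$ and $\beta_t$, the cross terms add up to $2\inpr{h_t,p_t}\le0$. Therefore
\[
  \alpha_t\bigl(\nrm{S_t}^2-\nrm{S_{t-1}}^2\bigr)+\beta_t\bigl(a_t^2-a_{t-1}^2\bigr)
  \le\alpha_t+\beta_t\nrm{y_t}^2
  \le\frac1t+\frac{\nrm{y_t}^2}{m_t}+2\eps_t .
\]
As $r\le\log_2(1+r)$ on $[0,1]$, the first two terms on the right are at most $\log_2\frac{t+1}{t}$ and $\log_2\frac{m_{t+1}}{m_t}$. Each sums to at most $L$ over $t\le T$, and $\sumT2\eps_t\le4L$. On the left, $\alpha_t-\alpha_{t+1}\ge\frac1{t(t+1)}$ and $\beta_t\ge\beta_{t+1}$. Summing over $t\le n$ thus gives
\begin{equation}\label{eq:key}
  \beta_na_n^2+\alpha_n\nrm{S_n}^2+\sum_{t<n}\frac{\nrm{S_t}^2}{t(t+1)}\le6L
  \qquad\text{for all }1\le n\le T.
\end{equation}

\emph{Summation by parts.}
We have $\sumT\inpr{h_t,y_t}\le a_T$ by the definition of $a_t$. Using \eqref{eq:h}, and then $h_t=S_t-S_{t-1}$, we obtain
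\begin{equation}\label{eq:parts}
  \sumT\inpr{g_t,x_t-u}
  \le a_T+\sumT\inpr{h_t,c_t-u}
  =a_T+\inpr{S_T,c_T-u}-\sum_{t<T}\frac{\inpr{S_t,y_t}}{t+1}.
\end{equation}

\emph{The first bound.}
Since $\beta_T\ge1/m_T$ and $\alpha_T\ge1/T$, the Cauchy--Schwarz inequality and \eqref{eq:key} bound the right side of \eqref{eq:parts} by $\sqrt{6L\,(m_T+W)}$, where
\[
  W=T\nrm{c_T-u}^2+\sum_{t<T}\frac{t}{t+1}\nrm{y_t}^2
  =\nrm{c_1-u}^2+\sum_{t<T}\nrm{x_t-u}^2\le1+V(u).
\]
The second equality is the usual variance decomposition. It is obtained by summing
\[
  (t+1)\nrm{c_{t+1}-u}^2-t\nrm{c_t-u}^2+\tfrac{t}{t+1}\nrm{y_t}^2=\nrm{x_t-u}^2
\]
over $t<T$. Finally, $m_T=1+\sum_{t<T}\nrm{y_t}^2\le1+2W$. Hence $m_T+W\le4(1+V(u))$, and the first bound follows from $\sqrt{24}\le5$.

\emph{The second bound.}
Since $\alpha_t,\beta_t\ge\eps_t$, inequality \eqref{eq:key} shows that $a_t$ and $\nrm{S_t}$ are at most $\sqrt6\,(tT)^{1/4}$. The right side of \eqref{eq:parts} is therefore at most
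\[
  2\sqrt{6T}+\sqrt6\,T^{1/4}\sum_{t<T}t^{-3/4}\le6\sqrt{6T}\le15\sqrt T. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:lift}
The pair $(S_t,a_t)$ plays the role of the lifted gradient sum in~\cite{yang}, and $\beta_ta_{t-1}$ plays the role of the learning rate. The lifted approach keeps track of the moving average inside its quadratic form, which couples the two components. Here each round is charged against its own center $c_t$, and $a_t$ is never adjusted when the center moves. The motion is paid for once, in \eqref{eq:parts}, by the last sum in \eqref{eq:key}, which the decreasing weights $1/t$ provide at no cost. The two squares therefore stay separate, so the step is explicit and each weight can be raised by $\eps_t$. That sequence is needed only for the second bound.
\end{remark}

\section{Regret upper bounds}
In this section, we derive the fast rates for an arbitrary algorithm satisfying \eqref{eq:uol}, following the self-bounding argument of~\cite{ti}.

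\subsection{Regret bound in stochastic environments}

\begin{theorem}[{cf.~\cite[Theorem 10]{ti}}]\label{thm:main}
In a stochastic environment, let $\nabla\fcirc(\xstar)\ne0$ and let $K$ be $(\rho,\xstar,\fcirc)$-sphere-enclosed. Put $\gamma=\nrm{\nabla\fcirc(\xstar)}/(2\rho)$. Then every algorithm satisfying \eqref{eq:uol} has $\Reg_T\le A^2/\gamma+2B$. Under \eqref{eq:AB}, this reads
\[
  \Reg_T=O\left(\frac{\Csc^2\,\rho}{\nrm{\nabla\fcirc(\xstar)}}\log T+\Csc'\log T\right).
\]
\end{theorem}

\begin{proof}
Since $f_t$ is independent of $x_t$, inequality \eqref{eq:growth} gives $\Reg_T=\E[\sumT(\fcirc(x_t)-\fcirc(\xstar))]\ge\gamma\,\E[V(\xstar)]$. By \eqref{eq:lin}, \eqref{eq:uol}, and the AM--GM inequality,
\[
  \Reg_T\le\frac{A^2}{2\gamma}+\frac\gamma2\,\E[V(\xstar)]+B\le\frac{A^2}{2\gamma}+\frac{\Reg_T}2+B.
\]
As $|\Reg_T|\le GDT$ is finite, we may subtract $\Reg_T/2$ from both sides.
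\end{proof}

For Algorithm~\ref{alg}, we can absorb $B$ by using $D\le2\rho$, $\nrm{\nabla\fcirc(\xstar)}\le G$, and $L\ge1$. This gives
\[
  \Reg_T\le\frac{70\,G^2\rho}{\nrm{\nabla\fcirc(\xstar)}}\,\log_2(1+T).
\]

\subsection{Regret bound in corrupted stochastic environments}

\begin{theorem}[{cf.~\cite[Theorem 13]{ti}}]\label{thm:corrupt}
In a corrupted stochastic environment with corruption level at most $C$, let $\xtil$ minimize $\ftil$ over $K$. Let $\nabla\ftil(\xtil)\ne0$ and let $K$ be $(\rho,\xtil,\ftil)$-sphere-enclosed. Put $\gamma=\nrm{\nabla\ftil(\xtil)}/(2\rho)$. Then every algorithm satisfying \eqref{eq:uol} has $\Reg_T\le2A^2/\gamma+6A\sqrt{C/\gamma}+2B$. Under \eqref{eq:AB}, this reads
\[
  \Reg_T=O\left(\frac{\Csc^2\,\rho}{\nrm{\nabla\ftil(\xtil)}}\log T
  +\sqrt{\frac{C\,\Csc^2\,\rho}{\nrm{\nabla\ftil(\xtil)}}\log T}+\Csc'\log T\right).
\]
\end{theorem}

The proof, given in Appendix~\ref{app:corrupt}, has one extra step because $\xstar$ and $\xtil$ may differ. Algorithm~\ref{alg} attains the stochastic, corrupted, and adversarial bounds simultaneously, without knowing $\rho$, $C$, or the type of environment.

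Our construction has two limitations. Like Maler, it takes $G$, $D$, and $T$ as inputs, whereas Yang et al.~\cite{yang} have a version that needs none of them. We also prove no logarithmic bound for exp-concave losses, which~\cite{metagrad,maler,yang} do. Neither point affects the theorems above.

\section{Conclusion}
We gave a self-contained proof of the fast rates of Tsuchiya and Ito for sphere-enclosed feasible sets, together with their worst-case guarantee. The universal algorithm on which their theorem relies can be replaced by one projected step from the running average, and everything needed about that step follows from \eqref{eq:key}. Their bounds for uniformly convex sets~\cite[Theorem 15]{ti} use the algorithm only through \eqref{eq:uol}, so they apply to Algorithm~\ref{alg} as well.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Approachability and conic lifting}
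The conic Blackwell algorithm~\cite{cba} obtains $O(\sqrt T)$ regret from a squared potential with a fixed center and fixed weights. The history of conic lifting is surveyed in~\cite{gko}. Blackwell's argument with decreasing coordinate weights appears in~\cite{kwz}, and the truncation of $a_t$ at zero is the one used in regret matching$^+$~\cite{tammelin}. Adding $\eps_t$ to the weights is a scalar analogue of the parallel sum of regularizers in~\cite{yang}, with a coefficient tuned to the horizon.

\paragraph{Second-order bounds and fast rates}
Koolen, Gr\"unwald, and van Erven~\cite{koolen} converted second-order regret bounds into stochastic fast rates under a Bernstein condition, which is compared with sphere-enclosedness in~\cite{ti}. The one-step variance identity in the proof of Lemma~\ref{lem:main} is a form of Welford's recursion~\cite{welford}.

\section{Proof of Theorem~\ref{thm:corrupt}}\label{app:corrupt}

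\begin{proof}
Applying \eqref{eq:growth} with $f=\ftil$ and $u=\xtil$ at both $x_t$ and $\xstar$ gives
\[
  \frac\gamma2\nrm{x_t-\xstar}^2
  \le\gamma\nrm{x_t-\xtil}^2+\gamma\nrm{\xstar-\xtil}^2
  \le\ftil(x_t)+\ftil(\xstar)-2\ftil(\xtil).
\]
Sum over $t$ and take expectations. We may replace $\ftil$ by $\widetilde f_t$, because $\widetilde f_t$ is independent of $x_t$ and the points $\xstar,\xtil$ are deterministic. Replacing $\widetilde f_t$ by $f_t$ then costs at most $4C$. Hence
\[
  \frac\gamma2\,\E[V(\xstar)]
  \le\Reg_T+2\,\E\Bigl[\sumT\bigl(f_t(\xstar)-f_t(\xtil)\bigr)\Bigr]+4C
  \le\Reg_T+4C,
\]
where the last step uses the optimality of $\xstar$. The claim is trivial if $\Reg_T<0$. Otherwise, \eqref{eq:lin}, \eqref{eq:uol}, Jensen's inequality, and the AM--GM inequality yield
\[
  \Reg_T\le A\sqrt{\frac{2\Reg_T+8C}{\gamma}}+B
  \le A\sqrt{\frac{2\Reg_T}{\gamma}}+A\sqrt{\frac{8C}\gamma}+B
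  \le\frac{\Reg_T}2+\frac{A^2}\gamma+3A\sqrt{\frac C\gamma}+B.
\]
Subtracting $\Reg_T/2$ and doubling proves the theorem.
\end{proof}

\end{document}
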